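\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rec}{rec}

\title{Identical Initialization in Deep Matrix Factorization:\\ Negative Eigenvalues and the Parity of the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the theory of deep learning, gradient flow commonly stands in for gradient descent with a small step size. For deep factorization of a symmetric matrix in the Frobenius norm, with all factors initialized at $\alpha I$, the two have the same limit: Chou, Gieshoff, Maly and Rauhut showed that the positive eigenvalues are recovered and the negative ones are cut off. We ask whether this cut-off survives when the norm is reweighted, while the symmetry and the initialization are kept. For gradient flow, and for gradient descent at even depth, it always does. At odd depth it can fail for every sufficiently small step size $\eta$. We decide which alternative occurs by the sign of an integral along the flow, both at depth three and at any odd depth $N$ when a single eigenvalue is cut off. If the cut-off fails in these cases, the first negative eigenvalue appears after order $\eta^{-N/2}$ iterations. At every odd depth there is an open set of problems on which gradient descent recovers the ground truth exactly and gradient flow does not. At depth three, an arbitrarily small random reweighting of the Frobenius norm recovers, on average, at least half of the negative eigenvalues of a generic ground truth that has two or more.
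\end{abstract}

\section{Introduction}

Deep networks are trained with discrete gradient steps, but much of what is known about their implicit bias has been proved for gradient flow. One expects the two to select nearly the same solution when the step size is small. Linear networks are among the few models in which this can be tested rigorously.

Chou, Gieshoff, Maly and Rauhut \cite{CGMR} analyzed both methods for the problem of fitting a product $W=W_N\cdots W_1$ to a symmetric ground truth $\hW\in\R^{n\times n}$ in the Frobenius norm. Under the \emph{identical initialization} $W_j(0)=\alpha I$, the product converges to the positive part $\hW_+$. They removed this \emph{spectral cut-off} by starting one factor at $(\alpha-\beta)I$. Their analysis uses that all factors commute with $\hW$, which is a special feature of the Frobenius norm. This suggests a question: \emph{if the error is weighted differently, can gradient descent create the required perturbation by itself?}

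We study the loss
\begin{equation}\label{eq:loss}
\cL(W)=\tfrac12\big\langle W-\hW,\cH(W-\hW)\big\rangle,\qquad G=\nabla\cL(W)=\cH(W-\hW),
\end{equation}
where $\hW$ is symmetric and $\cH$ is a self-adjoint, positive definite operator on $\R^{n\times n}$ with $\cH(X^\top)=\cH(X)^\top$. The setting of \cite{CGMR} is $\cH=\Id$. Another example is entrywise multiplication by a symmetric array of positive weights. The products below are always symmetric, so fully determined sensing with symmetric measurement matrices is covered as well.

For $N\ge2$ write $\theta=(W_1,\dots,W_N)$ with $W_j\in\R^{n\times n}$, and $F(\theta)=\cL(W_N\cdots W_1)$. The partial gradients are
\begin{equation}\label{eq:grad}
\nabla_jF=(W_N\cdots W_{j+1})^\top G\,(W_{j-1}\cdots W_1)^\top .
\end{equation}
We compare gradient descent and gradient flow,
\begin{equation}\label{eq:gd}
\theta(k+1)=\theta(k)-\eta\nabla F(\theta(k)),\qquad \dot\theta(t)=-\nabla F(\theta(t)),\qquad \theta(0)=(\alpha I,\dots,\alpha I),
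\end{equation}
for a fixed but arbitrary $\alpha>0$. For small $\eta$ gradient descent converges (Lemma~\ref{lem:length}). We denote its limit by $\theta^\eta$ and the corresponding product by $W^\eta$. The role of $\hW_+$ is played by
\[
W^\star=\operatorname*{argmin}_{W\succeq0}\cL(W),\qquad G^\star=\nabla\cL(W^\star),\qquad F^\star=\cL(W^\star),\qquad q=\dim\ker W^\star .
\]

\subsection{Contribution and Outline}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Gradient flow & Gradient descent, $N$ even & Gradient descent, $N$ odd\\
\hline
$\cH=\Id$, \cite{CGMR} & cut-off & cut-off & cut-off\\
\hline
General $\cH$, this work & cut-off & cut-off & \textbf{cut-off or escape}\\
\hline
\end{tabular}
\caption{Limits under identical initialization, for all sufficiently small step sizes.}
\label{tab}
\end{table}

The answer depends on the parity of $N$, see Table~\ref{tab}. We give four statements. The first is a baseline, and the other three are our main contribution.

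\medskip\noindent
\textbf{I. Gradient flow and even depth keep the cut-off.}

\begin{theorem}\label{thm:even}
For every $N\ge2$, gradient flow converges to a point $\theta^\star=(W_1^\star,\dots,W_N^\star)$ with product $W^\star$. If $N$ is even, then $W^\eta=W^\star$ for all sufficiently small $\eta$.
\end{theorem}

\noindent
\textbf{II. At odd depth a sign decides.} Let $N=2m+1\ge3$ and $q\ge1$. We call the problem \emph{nondegenerate} if $\rank G^\star=q$, which is the usual strict complementarity condition. Define
\begin{equation}\label{eq:Delta}
Q_j=(\nabla_{j+1}F)^\top\nabla_{j+1}F-\nabla_jF(\nabla_jF)^\top,\qquad \Delta_j=\int_0^\infty Q_j(\theta(t))\,dt .
\end{equation}
The integral is taken along the flow and converges because $\|Q_j\|_F\le\|\nabla F\|^2$. The spaces $K_j=\ker W^\star_{j+1}$ have dimension $q$. For $m<j<N$ set
\[
\delta_j=\max\{x^\top\Delta_jx:\ x\in K_j,\ \|x\|=1\},\qquad b_j=\delta_{m+1}+\dots+\delta_j .
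\]
These numbers do not depend on $\eta$. Let $k_0$ be the first index at which $W(k)$ has a negative eigenvalue.

\begin{theorem}\label{thm:odd}
Let $N=2m+1\ge3$, $q\geq 1$, and let the problem be nondegenerate. The following holds for all sufficiently small $\eta$, with constants $c,C>0$ independent of $\eta$.
\begin{enumerate}
\item[(a)] If some $b_j$ is negative, then all iterates are positive semidefinite and $W^\eta=W^\star$.
\item[(b)] If all $b_j$ are positive, and $N=3$ or $q=1$, then
\[
\cL(W^\eta)\le\cL(W^\star)-c,\qquad \lambda_{\min}(W^\eta)\le-c,\qquad c\,\eta^{-N/2}\le k_0\le C\eta^{-N/2}.
\]
For $q=1$, more precisely,
\begin{equation}\label{eq:time}
\lim_{\eta\to0}\eta^{N/2}k_0=\frac1{\|G^\star\|}\int_0^\infty\frac{d\xi}{\prod_{j=m+1}^{N-1}(\xi^2+b_j)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In case (b), decreasing the step size delays the escape but does not bring the limit closer to that of the flow. For $\cH=\Id$ all $\Delta_j$ vanish, so the setting of \cite{CGMR} lies exactly on the border between (a) and (b).
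\end{remark}

\noindent
\textbf{III. Exact recovery at every odd depth.} Both alternatives occur already for entrywise weights on $2\times2$ matrices.

\begin{theorem}\label{thm:example}
Let $N\ge3$ be odd, $\alpha=1$, and
\[
\hW=\begin{pmatrix}1-\eps&\eps\\ \eps&-1\end{pmatrix},\qquad \cH(X)=\begin{pmatrix}2X_{11}&X_{12}\\X_{21}&\eps^4X_{22}\end{pmatrix},
\]
with $|\eps|>0$ sufficiently small. Then gradient flow converges to the rank-one matrix $W^\star$. For all sufficiently small $\eta$, gradient descent converges to $\hW$ if $\eps>0$ and to $W^\star$ if $\eps<0$. Both conclusions persist under small changes of $(\cH,\hW)$.
\end{theorem}

\noindent
\textbf{IV. The cut-off for the Frobenius norm is unstable.} Let $\hW=\sum_i\lambda_iv_iv_i^\top$ be an eigendecomposition in which $\lambda_1,\dots,\lambda_q$ are the negative eigenvalues. For $J\subset[q]$ put
\[
\hW_J=\hW_++\sum_{i\in J}\lambda_iv_iv_i^\top .
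\]
Consider $\cH=\Id+\eps\cB$, where $\cB$ ranges over the self-adjoint operators commuting with transposition. We say that $\cB$ \emph{recovers $r$ negative eigenvalues} if for every $\delta>0$, all sufficiently small $\eps>0$ and all $\eta<\eta_0(\eps)$, we have $\|W^\eta-\hW_J\|\le\delta$ for some $J$ with $|J|\ge r$. Let $\rec(\cB)$ be the largest such $r$.

\begin{theorem}\label{thm:frob}
Let $\alpha>0$, and let $\hW$ be invertible with $q\ge2$ negative eigenvalues, pairwise distinct.
\begin{enumerate}
\item[(a)] Let $N=3$. For Lebesgue almost every $\cB$,
\[
\rec(\cB)\ge1\qquad\text{and}\qquad \rec(\cB)+\rec(-\cB)\ge q .
\]
On a nonempty open cone of directions, $\rec(\cB)\ge q-1$.
\item[(b)] Let $N=2m+1\ge3$, and suppose $\lambda_i/\lambda_l\le e^{4/\sqrt q}$ for all $i,l\in[q]$. Then $\rec(\cB)\ge q-m$ on a nonempty open cone of directions.
\end{enumerate}
\end{theorem}

Thus at depth three a centered Gaussian direction $\cB$ recovers at least $q/2$ negative eigenvalues on average, whereas $\rec(0)=0$ by \cite[Theorem 1.1]{CGMR}.

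Section~\ref{sec:flow} treats the flow and proves Theorem~\ref{thm:even}. Section~\ref{sec:odd} proves Theorems~\ref{thm:odd} and~\ref{thm:example}, and Section~\ref{sec:frob} proves Theorem~\ref{thm:frob}. Section~\ref{sec:disc} lists what remains open.

\subsection{Related Work}

That identity initialization misses negative eigenvalues was observed in \cite{BHL}, see also \cite{ACGH}. The limit and the convergence times were determined in \cite{CGMR}. Wang and Chou \cite{WC} recently proved stability of the low-rank phase under symmetric noise in the ground truth. Since they keep the Frobenius norm, the eigenvalues still decouple. Decoupling also underlies the analysis of commuting measurements in \cite{Gun,ACHL}. For diagonal networks, Chou, Maly and Mayrink Verdun \cite{CMV} showed that the identically initialized flow solves nonnegative least squares. The first part of Theorem~\ref{thm:even} is a matrix counterpart of that result. The almost-everywhere results of \cite{BRTW,NRT} on avoiding strict saddle points give no information about the single initialization in \eqref{eq:gd}.

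Gradient flow conserves the imbalance between adjacent layers \cite{ACH,DHL}. It is well known that finite steps break such conservation laws, and Kunin et al.\ \cite{Kunin} describe the drift by time integrals of the type \eqref{eq:Delta}. In \cite{NRT} this drift is an error to be controlled, and our boundedness argument follows that idea. In \cite{BW,Ghosh} it changes the balance and the sharpness of the factorization. Elkabetz and Cohen \cite{EC} bound the distance between descent and flow over finite times. Here the drift changes the limiting \emph{product} by an amount that does not vanish with $\eta$. We are not aware of earlier work on this effect under identical initialization, or on its dependence on the parity of the depth. Our length estimates use the standard method of {\L}ojasiewicz, see \cite{Kur,AMA}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The spectral norm of a matrix is $\|\cdot\|$ and its Frobenius norm is $\|\cdot\|_F$. Vectors and tuples carry the Euclidean norm. Scalar functions act on symmetric matrices through their eigenvalues, and $n_+(X)$ is the number of positive eigenvalues of $X$. The argument $t$ always refers to the flow and $k$ to gradient descent, and $F(k)=F(\theta(k))$. Constants $c,C>0$ may change between occurrences and never depend on $\eta$, $k$ or $t$.

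\section{The Dynamics of Gradient Flow}\label{sec:flow}

\subsection{Symmetry, Balancedness and Convergence}

The isometry $\theta\mapsto(W_N^\top,\dots,W_1^\top)$ preserves $F$ and fixes $\theta(0)$. Hence both dynamics stay \emph{mirrored}, meaning that $W_{N+1-j}=W_j^\top$. In particular $W$ and $G$ are symmetric, and $W\succeq0$ if $N$ is even. For $N=2m+1$ we have
\begin{equation}\label{eq:UMU}
W=UMU^\top,\qquad \nabla_{m+1}F=U^\top GU,\qquad\text{where } U=W_N\cdots W_{m+2},\quad M=W_{m+1}=M^\top .
\end{equation}
At a mirrored critical point, $GW=(\nabla_NF)W_N^\top=0$.

For $j\in[N-1]$ define the \emph{imbalance} $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$. By \eqref{eq:grad},
\begin{equation}\label{eq:horizontal}
W_{j+1}^\top\nabla_{j+1}F=(\nabla_jF)W_j^\top .
\end{equation}
Therefore $D_j$ is constant along the flow, whereas
\begin{equation}\label{eq:drift}
D_j(k+1)=D_j(k)+\eta^2Q_j(\theta(k)).
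\end{equation}
We call $\theta$ \emph{balanced} if all $D_j$ vanish. All factors then have the same singular values, and induction gives, as in \cite{ACH},
\begin{equation}\label{eq:powers}
(W_j\cdots W_1)^\top(W_j\cdots W_1)=(W^\top W)^{\frac jN},\qquad (W_N\cdots W_{j+1})(W_N\cdots W_{j+1})^\top=(WW^\top)^{\frac{N-j}N}.
\end{equation}
Consider a balanced mirrored flow line. In an orthonormal eigenbasis of $W$ at a given time, with eigenvalues $\sigma_i$, equations \eqref{eq:grad} and \eqref{eq:powers} yield
\begin{equation}\label{eq:end}
(\dot W)_{il}=-\kappa_{il}G_{il},\qquad \kappa_{il}=\sum_{j=1}^N|\sigma_i|^{\frac{2(N-j)}N}|\sigma_l|^{\frac{2(j-1)}N}\ \ge\ \max(|\sigma_i|,|\sigma_l|)^{2-\frac2N}.
\end{equation}
For each $x\in\R^n$, the gradient is tangent to the linear space $\{\theta: W_{j+1}x=0,\ W_j^\top x=0\}$. By uniqueness of solutions,
\begin{equation}\label{eq:kernel}
\ker W_{j+1}=\ker W_j^\top\quad\text{is constant along every balanced flow line.}
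\end{equation}
So the rank of $W$ is constant, and on a mirrored line so is its inertia. In particular $W(t)\succ0$ for the flow \eqref{eq:gd}.

Since $F$ is a polynomial, its set $\mathcal V$ of critical values is finite. The {\L}ojasiewicz inequality and compactness give, on any ball, constants $C$ and $\mu\in(0,1)$ with
\begin{equation}\label{eq:loj}
\dist(F,\mathcal V)^{1-\mu}\le C\|\nabla F\| .
\end{equation}

\begin{lemma}\label{lem:length}
For all sufficiently small $\eta$, the iterates lie in a fixed ball, $F(k)$ is nonincreasing, and
\begin{equation}\label{eq:driftbound}
\|D_j(l)-D_j(k)\|_F\le2\eta\,(F(k)-F(l))\qquad\text{for }k\le l .
\end{equation}
Any piece of the polygon through the iterates, or of the flow, on which $F$ decreases by $v$ has length at most $Cv^\mu$. In particular, both dynamics have finite length and converge to critical points.
\end{lemma}

\begin{proof}
The set $\mathcal C=\{\theta:F(\theta)\le F(0),\ \|D_j\|_F\le1\text{ for all }j\}$ is compact. Otherwise, normalizing an unbounded sequence would produce a nonzero balanced tuple with zero product, contrary to \eqref{eq:powers}. The flow stays in $\mathcal C$.

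Fix a ball containing the unit neighborhood of $\mathcal C$. For small $\eta$, a step from $\theta(k)\in\mathcal C$ stays in this ball, and along the step the gradient differs from $\nabla F(\theta(k))$ by at most $\frac12\|\nabla F(\theta(k))\|$. The derivative of $F$ with respect to arc length is therefore at most $-\frac12\|\nabla F(\theta(k))\|\le-\frac13\|\nabla F\|$. Hence $F(k)-F(k+1)\ge\frac\eta2\|\nabla F(\theta(k))\|^2$. Together with \eqref{eq:drift} this gives \eqref{eq:driftbound}, and by induction the iterates remain in $\mathcal C$ if $2\eta F(0)\le1$.

By \eqref{eq:loj}, the length between the levels $v_0+v$ and $v_0$ is at most $3C\int_{v_0}^{v_0+v}\dist(s,\mathcal V)^{\mu-1}ds\le C'v^\mu$. The same estimate applies to the flow.
\end{proof}

\subsection{Reduction to the Scalar Dynamics}

For $\cH=\Id$, every factor of the flow equals $d(t,\hW)$, where $d(t,\lambda)$ solves the scalar equation of \cite{CGMR},
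\begin{equation}\label{eq:scalar}
\dot d=-d^{N-1}(d^N-\lambda),\qquad d(0,\lambda)=\alpha .
\end{equation}
This solution is positive and monotone in $t$, and $d(t,\lambda)^N\to\lambda_+$. The next lemma shows that the same function describes the flow for general $\cH$, if the ground truth is replaced by a matrix that tracks $Z=W-G$. Note that $Z\equiv\hW$ when $\cH=\Id$.

\begin{lemma}\label{lem:track}
For $t>0$, the map $d(t,\cdot)$ is an increasing diffeomorphism from $\R$ onto $(0,\infty)$. Define the symmetric matrix $\Lambda(t)$ by $W(t)=d(t,\Lambda(t))^N$, and let $E=\Lambda-Z$. In an orthonormal eigenbasis of $W(t)$,
\begin{equation}\label{eq:E}
(\dot E)_{il}=-a_{il}E_{il}-(\dot Z)_{il},\qquad a_{il}\ge\frac1{Nt},
\end{equation}
where $a_{il}$ is a continuous function of $(t,\sigma_i,\sigma_l)$. Consequently,
\begin{equation}\label{eq:track}
\|E(t)\|_F\le\int_0^t(\tau/t)^{1/N}\|\dot Z(\tau)\|_F\,d\tau .
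\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(s)=\int_\alpha^s x^{1-N}dx$, so that $\partial_t\psi(d)=\lambda-d^N$. The derivative $z=\partial_\lambda\psi(d)$ solves $\dot z=1-Nd^{2N-2}z$ with $z(0)=0$. Hence $0<z\le t$. Monotonicity in $t$ also gives
\[
|\psi(d(t,\lambda))-t\lambda|\le t\max(\alpha,d(t,\lambda))^N .
\]
Thus $\lambda$ stays bounded when $d(t,\lambda)$ stays in a compact subset of $(0,\infty)$, which proves the first claim. Since $W(t)=\alpha^NI+O(t)$, the same inequality shows that $\Lambda(t)$ is bounded as $t\to0$.

Let $h(t,\cdot)$ be the inverse of $d(t,\cdot)^N$, so that $\Lambda=h(t,W)$. By \eqref{eq:scalar},
\[
\partial_th=-N\sigma^{2-2/N}(h-\sigma)\,\partial_\sigma h .
\]
Write $h[\sigma_i,\sigma_l]$ for the divided difference in the second variable. The Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia} says that the derivative of a matrix function multiplies entries by these divided differences. With \eqref{eq:end} and $\kappa_{ii}=N\sigma_i^{2-2/N}$ we obtain
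\[
(\dot\Lambda)_{il}=h[\sigma_i,\sigma_l]\,\kappa_{il}\,(Z-W)_{il}+(\partial_th(t,W))_{il}=h[\sigma_i,\sigma_l]\,\kappa_{il}\,(Z-\Lambda)_{il}.
\]
Set $a_{il}=h[\sigma_i,\sigma_l]\kappa_{il}$. The bound $z\le t$ means $\partial_\sigma h\ge\sigma^{2/N-2}/(Nt)$, so $a_{il}\ge1/(Nt)$ by \eqref{eq:end}. This proves \eqref{eq:E}. It follows that $\frac d{dt}\|E\|_F\le-\|E\|_F/(Nt)+\|\dot Z\|_F$ almost everywhere. Multiplying by $t^{1/N}$ and integrating gives \eqref{eq:track}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:even}}

By Lemma~\ref{lem:length}, the matrices $W,G,Z$ have limits $W_\infty,G_\infty,Z_\infty$ along the flow, and $\|\dot Z\|_F$ is integrable. Dominated convergence in \eqref{eq:track} gives $\Lambda(t)\to Z_\infty$. The convergence $d(t,\lambda)^N\to\lambda_+$ is locally uniform in $\lambda$, because the functions are monotone and the limit is continuous. Hence $W_\infty=(W_\infty-G_\infty)_+$. This is the optimality condition for minimizing $\cL$ over the positive semidefinite cone, so $W_\infty=W^\star$.

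Euler's method converges on bounded time intervals, so $\limsup_{\eta\to0}F(\theta^\eta)\le F^\star$. As $F(\theta^\eta)$ belongs to the finite set $\mathcal V$, we get, for every $N$,
\begin{equation}\label{eq:below}
F(\theta^\eta)\le F^\star\qquad\text{for all sufficiently small }\eta .
\end{equation}
If $N$ is even, then $W^\eta\succeq0$, and strict convexity of $\cL$ gives $W^\eta=W^\star$. \qed

\subsection{Dependence on the Loss}

We need two more facts about the flow. Put $S=W^{1/N}$. By \eqref{eq:powers}, the matrices $O_j=W_j\cdots W_1S^{-j}$ are orthogonal, with $O_0=O_N=I$. We have $\nabla_jF=O_jS^{N-j}GS^{j-1}O_{j-1}^\top$, and therefore
\begin{equation}\label{eq:Q}
Q_j=O_j\big(X_jX_j^\top-Y_jY_j^\top\big)O_j^\top,\qquad X_j=S^jGS^{N-j-1},\quad Y_j=S^{N-j}GS^{j-1}.
\end{equation}
Here $\|X_j\|_F,\|Y_j\|_F\le\|\nabla F\|$, and $X_j=Y_j$ if $G$ commutes with $S$. The second fact is continuity.

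\begin{lemma}\label{lem:cont}
Fix a nondegenerate problem. For every $\delta>0$ there is a time $T$ such that $\int_T^\infty\|\nabla F\|\,dt\le\delta$ for all sufficiently close $(\cH,\hW)$. Nearby problems are nondegenerate with the same $q$, and $\theta^\star$, $K_j$, $\Delta_j$ depend continuously on $(\cH,\hW)$.
\end{lemma}

\begin{proof}
Consider a nearby problem, and a point of its flow close to the limit point of the fixed problem. Let $P$ project onto the eigenvectors of the $q$ smallest eigenvalues of $W$. Nondegeneracy gives $PGP\succeq cP$, and the other eigenvalues of $W$ are at least $c$. Since $\|\nabla F\|\ge\|GS^{N-1}\|_F$,
\[
\|G-PGP\|_F\le2\|G(I-P)\|_F\le C\|\nabla F\|,\qquad \|PW\|^{1-1/N}\le C\|\nabla F\| .
\]
Strong convexity and $\langle PGP,W^\star\rangle\ge0$ now give
\[
F-F^\star\le\langle G,W-W^\star\rangle-c\|W-W^\star\|_F^2\le\langle PGP,W\rangle+C\|G-PGP\|_F^2\le C\|\nabla F\|^{\frac N{N-1}} .
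\]
The constants are uniform over nearby problems. Hence the length of the flow after time $T$ is at most $C(F(\theta(T))-F^\star)^{1/N}$ as long as it remains in this neighborhood.

Both $\theta(T)$ and $F^\star$ are continuous in $(\cH,\hW)$. For large $T$ and close problems, the flow therefore never leaves the neighborhood after $T$, and its remaining length is at most $\delta$. Continuity of $\theta^\star$ and $\Delta_j$ follows. The ranks of $W^\star$ and $G^\star$ are lower semicontinuous, and their sum is at most $n$ because $G^\star W^\star=0$. So both are locally constant, and $K_j$ is continuous.
\end{proof}

\section{The Dynamics of Gradient Descent at Odd Depth}\label{sec:odd}

From now on $N=2m+1$. By \eqref{eq:UMU}, an eigenvalue of $W$ can become negative only through the middle factor $M$. Along the flow, the small singular values of all factors tend to zero together. In gradient descent their squares are offset by amounts of order $\eta$, and what matters is whether those of $M$ reach zero first.

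\subsection{Leaving the Cone}

For fixed $T$, convergence of Euler's method and \eqref{eq:drift} give $D_j(\lfloor T/\eta\rfloor)/\eta\to\int_0^TQ_j\,dt$. Moreover $M(t)\succ0$ along the flow. Letting $T$ grow slowly enough as $\eta\to0$, we obtain indices $k_\eta=o(\eta^{-3/2})$ with
\begin{equation}\label{eq:keta}
\theta(k_\eta)\to\theta^\star,\qquad D_j(k_\eta)/\eta\to\Delta_j,\qquad M(k)\succeq\eta^{1/4}I\ \text{ for }k\le k_\eta .
\end{equation}
We say that $k$ lies \emph{on the plateau} if $k\ge k_\eta$ and $F(k)\ge F^\star$. The second condition holds whenever $W(k)\succeq0$. By Lemma~\ref{lem:length}, uniformly on the plateau as $\eta\to0$,
\begin{equation}\label{eq:plateau}
\theta(k)=\theta^\star+o(1),\qquad D_j(k)=\eta\,(\Delta_j+o(1)).
\end{equation}

\begin{lemma}\label{lem:smin}
Let $q\ge1$. Uniformly on the plateau, for $m<j<N$,
\[
\sigma_{\min}(W_{j+1})^2\le\sigma_{\min}(M)^2+\eta\,(b_j+o(1)),
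\]
where $\sigma_{\min}$ is the smallest singular value. If $q=1$, equality holds.
\end{lemma}

\begin{proof}
By \eqref{eq:plateau}, a unit eigenvector for the smallest eigenvalue of $W_jW_j^\top$ is within $o(1)$ of $K_j$. Testing $W_{j+1}^\top W_{j+1}=W_jW_j^\top+D_j$ on it gives $\sigma_{\min}(W_{j+1})^2\le\sigma_{\min}(W_j)^2+\eta(\delta_j+o(1))$. If $q=1$, testing on a bottom eigenvector of $W_{j+1}^\top W_{j+1}$ gives the reverse inequality. Now sum over $j$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:odd}}

(a) By Lemma~\ref{lem:smin}, $\sigma_{\min}(M(k))\ge c\sqrt\eta$ on the plateau, while one step changes $M$ by $O(\eta)$. If $k\geq k_\eta$ and $M(k)\succ0$, then $k$ is on the plateau, and so $M(k+1)\succ0$. By \eqref{eq:keta} and induction, $W(k)\succeq0$ for all $k$. Then \eqref{eq:below} gives $W^\eta=W^\star$.

\medskip
(b) It suffices to prove $F(\theta^\eta)<F^\star$ and the claims on $k_0$. Indeed, finiteness of $\mathcal V$ then gives $F(\theta^\eta)\le F^\star-c$. Since $\cL$ is Lipschitz on bounded sets, $W^\eta$ then has distance at least $c'$ from the cone. Write $s_k=\lambda_{\min}(M(k))$.

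\medskip
\emph{The case $q=1$.} By Lemma~\ref{lem:smin}, all factors of $U$ have smallest singular value at least $c\sqrt\eta$ on the plateau. If $F(\theta^\eta)\ge F^\star$, the plateau never ends and $U$ is invertible at $\theta^\eta$. Then $U^\top GU=0$ forces $G=0$, contradicting \eqref{eq:plateau} and $G^\star\ne0$.

To prove \eqref{eq:time}, let $k_\eta\le k<k_0$. Then $k$ is on the plateau and $U$ is invertible, so $s_k\ge0$. The $n-1$ largest singular values of each factor tend to the nonzero eigenvalues of $(W^\star)^{1/N}$, and those of $U$ tend to their $m$-th powers. Multiplicativity of the determinant and Lemma~\ref{lem:smin} therefore give
\[
\sigma_{\min}(U)^2=(1+o(1))\prod_{j=m+1}^{N-1}(s_k^2+\eta b_j).
\]
Let $x$ and $y$ be bottom unit eigenvectors of $M$ and $U^\top U$. Since all $D_j$ are $O(\eta)$, we have $U^\top U=M^{2m}+O(\eta)$. The bottom eigenvalue is separated from the others by a fixed gap, so $x=y+O(\eta)$ after a choice of sign. The direction of $Uy$ tends to $\ker W^\star$, on which $G^\star$ acts as $\|G^\star\|$. Using $\|U^\top GU\|\le\|\nabla F\|$, first-order perturbation of a simple eigenvalue gives
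\begin{align*}
s_{k+1}&=s_k-\eta\,y^\top U^\top GUy+O(\eta^2\|\nabla F\|)\\
&=s_k-\eta\,(1+o(1))\|G^\star\|\prod_j(s_k^2+\eta b_j)+O(\eta^2\|\nabla F\|).
\end{align*}
By Lemma~\ref{lem:length}, the last terms sum to $O(\eta)$ in absolute value. Subtract their partial sums from $s_k$ and divide by $\sqrt\eta$. This gives a sequence $\xi_k=s_k/\sqrt\eta+o(1)$ with
\[
\xi_k-\xi_{k+1}=(1+o(1))\|G^\star\|\,\eta^{N/2}\,\pi(\xi_k),\qquad \pi(\xi)=\prod_j(\xi^2+b_j).
\]
These increments are $O(\sqrt\eta)$, and $\ln\pi$ is Lipschitz on $\R$. Hence
\[
\int_{\xi_{k+1}}^{\xi_k}\frac{d\xi}{\pi(\xi)}=(1+o(1))\|G^\star\|\,\eta^{N/2}.
\]
As $1/\pi$ is integrable, $k_0$ is finite. We have $\xi_{k_\eta}\to\infty$ by \eqref{eq:keta}, and $\xi_{k_0}\to0$ because $s_{k_0}<0\le s_{k_0-1}$. Summation and $k_\eta=o(\eta^{-N/2})$ prove \eqref{eq:time}.

\medskip
\emph{The case $N=3$.} Here $U^\top U=M^2+D_2$. For all $k$,
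\[
M(k+1)=M-\eta U^\top GU\succeq M-C\eta(M^2+\eta I),
\]
so $s_{k+1}\ge s_k-C\eta(s_k^2+\eta)$ for small $\eta$. Crossing the interval $[0,\sqrt\eta]$ thus takes at least $c\eta^{-3/2}$ steps. This is the lower bound on $k_0$.

Now let $k$ be on the plateau. Let $\tau_k$ be the sum of the $q$ smallest eigenvalues of $M$, and let $P$ be the corresponding spectral projector. By \eqref{eq:plateau}, $P$ tends to the projector onto $K_2$, and $\|MP\|_F=o(1)$. Since $b_2>0$, some unit vector $x$ in the range of $P$ satisfies $\|Ux\|^2\ge x^\top D_2x\ge c\eta$. Also $\|UP\|_F^2\ge\|MP\|_F^2-C\eta$. A convex combination of the two bounds gives the first of the estimates
\[
\|UP\|_F^2\ge c\,(\|MP\|_F^2+\eta),\qquad \|U^\top UP\|_F^2\le2\|MP\|_F^4+C\eta^2 .
\]
The second follows from $U^\top U=M^2+D_2$. By nondegeneracy, $G+UU^\top$ tends to $G^\star+(W^\star)^{2/3}\succ0$, so $G\succeq cI-UU^\top$. Ky Fan's minimum principle yields
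\[
\tau_{k+1}\le\tau_k-\eta\tr(PU^\top GUP)\le\tau_k-\eta\big(c\|UP\|_F^2-\|U^\top UP\|_F^2\big)\le\tau_k-c\,\eta(\tau_k^2+\eta).
\]
Thus $\arctan(\tau_k/\sqrt\eta)$ decreases by at least $c\eta^{3/2}$ in each step on the plateau. The plateau therefore ends within $C\eta^{-3/2}$ steps. At that point $F(k)<F^\star$, so $W(k)$ is not positive semidefinite. \qed

\subsection{Recovery of the Ground Truth}

In the example of Theorem~\ref{thm:example}, the imbalance is created while the heavily weighted entries are fitted. The entry $W_{22}$ moves much later and selects the kernels $K_j$. To control this slow phase we use a theorem of D'Acunto and Kurdyka \cite{DK}: the length of a gradient trajectory of a polynomial inside a ball is bounded in terms of the radius, the dimension and the degree only.

\subsubsection*{Proof of Theorem~\ref{thm:example}}

Constants in this proof do not depend on $\eps$. We have $F(0)=O(\eps^2)$. On the sublevel set of the initial point, therefore,
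\begin{equation}\label{eq:firstrow}
W_{11}=1+O(\eps),\qquad W_{12}=O(\eps).
\end{equation}
Hence $W^\star\neq0$. Also $G^\star\ne0$, because $\hW$ is indefinite. Since $G^\star W^\star=0$, both have rank one, and the problem is nondegenerate with $q=1$. Replacing $\hW_{22}$ by $\eps^2/(1-\eps)$ gives a positive semidefinite matrix, so $F^\star\le\eps^4$.

\medskip
\emph{Step 1: the matrices $\Delta_j$.} Linearizing in $\eps$ on bounded time intervals gives $S=I+\eps X+O(\eps^2)$, $O_j=I+O(\eps)$ and $G=-\eps\dot X+O(\eps^2)$, where
\[
X=\begin{pmatrix}x&z\\z&0\end{pmatrix},\qquad x=-\frac{1-e^{-2Nt}}N,\qquad z=\frac{1-e^{-Nt}}N .
\]
Expanding \eqref{eq:Q}, we obtain
\[
Q_j=\eps^3(2j-N)\big(X\dot X^2+\dot X^2X-2\dot XX\dot X\big)+O(\eps^4).
\]
Let $t_1$ be the time at which $F=10\eps^4$. It tends to infinity as $\eps\to0$. While $t\le t_1$ and $\theta$ is in a small fixed neighborhood of $\theta(0)$, the entry $W_{22}$ contributes at most $F/2$ to the loss, so $\|\nabla F\|^2\ge cF$. There $F\le C\eps^2e^{-ct}$, and the length traveled is $O(|\eps|)$. So the flow stays in this neighborhood until $t_1$, and \eqref{eq:Q} gives
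\[
\|Q_j\|\le C\|S-I\|\|G\|^2\le C|\eps|^3e^{-ct}\qquad(t\le t_1).
\]
The remaining part satisfies $\int_{t_1}^\infty\|Q_j\|\,dt\le10\eps^4$. By dominated convergence, $\Delta_j/\eps^3$ has a limit whose $(2,2)$ entry is
\begin{equation}\label{eq:sign}
2(2j-N)\int_0^\infty(z\dot x\dot z-x\dot z^2)\,dt=\frac{2(2j-N)}{N^2}\int_0^\infty(e^{-2u}-2e^{-3u}+e^{-4u})\,du=\frac{2j-N}{6N^2}.
\end{equation}

\emph{Step 2: the kernels $K_j$ tend to $\R e_2$.} The flows lie in a fixed ball: before $t_1$ by Step 1, and afterwards because $F\le10\eps^4$ bounds all entries of $W$. By \cite{DK} their lengths are uniformly bounded. Parametrize them with constant speed on $[0,1]$, including the endpoint $\theta^\star$. Every sequence $\eps\to0$ has a subsequence along which they converge uniformly, with weak-$*$ convergent derivatives, to a Lipschitz curve.

This curve is balanced and starts at $(I,\dots,I)$. By \eqref{eq:firstrow} and \eqref{eq:horizontal} it satisfies
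\[
We_1=W^\top e_1=e_1,\qquad W_{j+1}^\top W_{j+1}'=W_j'W_j^\top\quad\text{almost everywhere.}
\]
Put $u_0=e_1$, $u_j=W_ju_{j-1}$ and $r_j=W_j'u_{j-1}$. Equation \eqref{eq:powers} gives $W_1^\top u_1=u_0$, and balancedness gives $W_j^\top u_j=u_{j-1}$ by induction. Hence $r_j=W_{j+1}^\top r_{j+1}$. Since $u_N\equiv e_1$,
\[
0=u_N'=\sum_{j=1}^N(W_N\cdots W_{j+1})(W_N\cdots W_{j+1})^\top r_N .
\]
The sum is positive definite, so all $r_j$ vanish and $u_j\equiv e_1$. At the endpoint, $W_{j+1}^\top e_1=e_1$, so $\ker W_{j+1}$ is orthogonal to $e_1$. This proves the claim.

\medskip
\emph{Step 3: conclusion.} By Step 2 and \eqref{eq:sign}, every $\delta_j$ with $j>m$ has the sign of $\eps$. For $\eps<0$, Theorem~\ref{thm:odd}(a) applies. For $\eps>0$, Theorem~\ref{thm:odd}(b) shows that $W^\eta$ has a negative eigenvalue. It also has a positive one, because $W_{11}>0$ on the sublevel set. Thus $W^\eta$ is invertible, and $GW^\eta=0$ gives $W^\eta=\hW$.

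The signs of the $\delta_j$ persist under small changes of $(\cH,\hW)$ by Lemma~\ref{lem:cont}. So does the inequality $W_{11}>0$ on the compact sublevel set. \qed

\section{Perturbed Frobenius Loss}\label{sec:frob}

In this section $\cH=\Id+\eps\cB$ with $\eps>0$ small, and $\hW$ is as in Theorem~\ref{thm:frob}. Constants do not depend on $\eps$. After an orthogonal conjugation we may assume that $\hW$ is diagonal. At $\eps=0$ the problem is nondegenerate, all factors equal $\diag(d_1,\dots,d_n)$ with $d_i=d(t,\lambda_i)$, and every $K_j$ is the span $K$ of $e_1,\dots,e_q$.

\subsection{The Imbalance to First Order}

\begin{lemma}\label{lem:first}
For $m<j<N$, the matrix $\Delta_j/\eps$ converges as $\eps\to0$. The restriction $\Gamma_j(\cB)$ of the limiting form to $K$ is linear in $\cB$ and has zero diagonal. Moreover:
\begin{enumerate}
\item[(a)] Every symmetric $q\times q$ matrix with zero diagonal equals $\Gamma_{m+1}(\cB)$ for some $\cB$.
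\item[(b)] If $\lambda_i/\lambda_l\le e^{4/\sqrt q}$ for $i,l\in[q]$, then some $\cB$ satisfies $n_+(\Gamma_j(\cB))=q-1$ for all $m<j<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\dot Z=-\eps\cB\dot W$. Lemmas~\ref{lem:track} and~\ref{lem:cont} give $\|E(t)\|\le C\eps\min(t,1)$. In the decomposition $G=(W-\Lambda)+E$, the first term commutes with $S$. Hence, in \eqref{eq:Q},
\begin{equation}\label{eq:XY}
X_j-Y_j=S^jES^{N-j-1}-S^{N-j}ES^{j-1},
\end{equation}
and $\|Q_j\|\le C\eps\|\nabla F\|$. By Lemma~\ref{lem:cont}, the tails of $\int Q_j/\eps$ are uniformly small. Smooth dependence on $\eps$ over bounded times then gives $\Delta_j/\eps\to\int_0^\infty\partial_\eps Q_j|_{\eps=0}\,dt$.

At $\eps=0$ we have $E=0$. Differentiating \eqref{eq:E} shows that the entries of $\partial_\eps E|_{\eps=0}$ are
\[
w_{il}(t)=\int_0^t\exp\Big(-\int_\tau^ta_{il}\Big)\,(\cB\dot W(\tau))_{il}\,d\tau ,
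\]
with $a_{il}$ and $W$ taken along the unperturbed flow. There $O_j=I$ and $X_j=Y_j=-\diag(\dot d_i)$. Inserting \eqref{eq:XY} into \eqref{eq:Q} gives
\begin{equation}\label{eq:Gamma}
\Gamma_j(\cB)_{il}=\int_0^\infty w_{il}\,\big(d_i^jd_l^{N-j}-d_i^{N-j}d_l^j\big)\,\dot\ell_{il}\,dt,\qquad \ell_{il}=\ln\frac{d_i}{d_l}.
\end{equation}
This is linear in $\cB$ and vanishes for $i=l$.

Let $0>\lambda_i>\lambda_l$, so that $d_i>d_l$ for $t>0$. The rates $\rho_i=-\dot d_i/d_i=d_i^{N-2}(d_i^N-\lambda_i)$ are positive and satisfy
\[
\dot\rho_i=-(N-2)\rho_i^2-Nd_i^{2N-2}\rho_i .
\]
Initially $\rho_l>\rho_i$. At a first time of equality we would have $\dot\rho_l>\dot\rho_i$, which is impossible. Thus $\dot\ell_{il}=\rho_l-\rho_i>0$. Since $d_i^{2-N}/t\to(N-2)|\lambda_i|$ by \eqref{eq:scalar}, we also obtain
\begin{equation}\label{eq:ell}
0<\ell_{il}(t)<\frac{\ln(\lambda_l/\lambda_i)}{N-2}\qquad(t>0).
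\end{equation}

Let $P$ project onto $K$, and let $B$ be symmetric, supported on $K$, with zero diagonal. Choose
\[
\cB(X)=-\langle P,X\rangle B-\langle B,X\rangle P .
\]
This operator is self-adjoint and commutes with transposition. We have $\cB\dot W=-\tr(P\dot W)B$ with $\tr(P\dot W)<0$. By \eqref{eq:Gamma}, $\Gamma_j(\cB)_{il}=c^{(j)}_{il}B_{il}$ for $i\neq l$, with coefficients $c^{(j)}_{il}>0$ independent of $B$. This proves (a).

For (b), choose $B$ so that $\Gamma_{m+1}=I-\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector. Put $r=2j-N\le N-2$. The bracket in \eqref{eq:Gamma} equals $2(d_id_l)^{N/2}\sinh(r\ell_{il}/2)$. With $x=2/\sqrt q\le\sqrt2$, inequality \eqref{eq:ell} gives
\[
1\le\frac{\sinh(r\ell_{il}/2)}{r\sinh(\ell_{il}/2)}\le\frac{\sinh x}x\le1+\frac{x^2}5<1+\frac1q .
\]
Each integrand in \eqref{eq:Gamma} has constant sign, so all entries of $\Gamma_j/r-\Gamma_{m+1}$ are smaller than $1/q$ in modulus. Its norm is thus less than one, and $\Gamma_j$ is positive definite on $\mathbf 1^\perp$. Since $\tr\Gamma_j=0$, we get $n_+(\Gamma_j)=q-1$.
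\end{proof}

\subsection{Counting the Recovered Eigenvalues}

After the plateau, gradient descent may pass near further critical points. We describe this by a limit curve. Fix $\eps$ and a sequence $\eta\to0$. Along a subsequence, $F(\theta^\eta)\in\mathcal V$ is constant. Parametrize the polygons through the iterates by the value of $F$. They are uniformly H\"older continuous by Lemma~\ref{lem:length}, so a further subsequence converges uniformly. We call the limit a \emph{chain}.

A chain is balanced and mirrored. It contains finitely many critical points, because $\mathcal V$ is finite. From each of its other points it follows the flow, by convergence of Euler's method. It therefore consists of the flow from $\theta(0)$ to $\theta^\star$, followed by finitely many \emph{connecting lines}. These are flow lines defined for all $t\in\R$ that join two critical points.

\begin{lemma}\label{lem:norankloss}
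Let $\gamma=\min_i|\lambda_i|$, $p=n-q$, and let $\eps$ be sufficiently small. At every point of a chain from $\theta^\star$ onward, $W$ has $p$ eigenvalues that are at least $3\gamma/4$. On each connecting line, $W$ has the same rank as at the forward endpoint.
\end{lemma}

\begin{proof}
Let $C_0$ bound $\|W\|$ on the initial sublevel set of $\cL$, for all small $\eps$. Put
\[
\Phi(W)=\|W_+-\hW\|_F^2-\|\hW_+-\hW\|_F^2\ \ge\ \|W_+-\hW_+\|_F^2 .
\]
Let $\cR$ be the compact set of symmetric $W$ with $\|W\|\le C_0$, $n_+(W)\le p$ and $\Phi(W)\le\gamma^2/16$. Each $W\in\cR$ has exactly $p$ positive eigenvalues, all at least $3\gamma/4$. By Lemma~\ref{lem:cont}, $W^\star\in\cR$. We make two observations.

First, let $W\in\cR$ have a unit eigenvector $u$ with eigenvalue $|\sigma|\le\gamma/4$. Then $W_+u=0$, so $\|\hW_+u\|\le\gamma/4$, and the component of $u$ orthogonal to $K$ has norm at most $1/4$. This gives $u^\top\hW u\le-7\gamma/8$ and
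\[
u^\top Gu=\sigma-u^\top\hW u+O(\eps)\ge\gamma/2 .
\]
By compactness, $u^\top Gu>0$ also holds for such eigenvectors when $W$ is near $\cR$. By \eqref{eq:end}, an eigenvalue satisfies $\dot\sigma=-N|\sigma|^{2-2/N}u^\top Gu$ almost everywhere, for a suitable unit eigenvector $u$. So near $\cR$, all nonzero eigenvalues in $[-\gamma/4,\gamma/4]$ are decreasing.

Second, let $P$ project onto the range of $W_+$. It is continuous on $\cR$, and $P(W-\hW)=0$ implies $W_+=\hW_+$. Hence $\|P(W-\hW)\|_F\ge c$ on $\cR_0=\{W\in\cR:\Phi(W)=\gamma^2/16\}$. In particular, for small $\eps$ no point of $\cR_0$ satisfies $GW=0$. When a balanced mirrored flow line passes through $\cR_0$, \eqref{eq:end} gives
\[
\dot\Phi=-2\sum_{\max(\sigma_i,\sigma_l)>0}\kappa_{il}\,\frac{(\sigma_i)_+-(\sigma_l)_+}{\sigma_i-\sigma_l}\,(W-\hW)_{il}\,G_{il}\le-c\|P(W-\hW)\|_F^2+C\eps<0 ,
\]
where the quotient is $1$ if $\sigma_i=\sigma_l$.

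Now take a connecting line whose backward endpoint has its product in $\cR$, and hence in $\cR\setminus\cR_0$. An additional positive eigenvalue would tend to zero as $t\to-\infty$, contrary to the first observation. So $n_+(W)=p$ on the whole line. The second observation then keeps the line and its forward endpoint in $\cR$. By the first observation again, no negative eigenvalue tends to zero as $t\to+\infty$, so the rank is preserved in the limit. Induction along the chain completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
For every direction $\cB$,
\[
\rec(\cB)\ge q-\sum_{j=m+1}^{N-1}\big(q-n_+(\Gamma_j(\cB))\big).
\]
\end{lemma}

\begin{proof}
Fix a small $\delta>0$ and then a small $\eps>0$. By Lemmas~\ref{lem:cont} and~\ref{lem:first}, any subspace of $K_j$ on which $\Delta_j$ is negative semidefinite has dimension at most $\nu_j=q-n_+(\Gamma_j(\cB))$. It suffices to verify the conclusion along a subsequence of an arbitrary sequence $\eta\to0$. We may thus assume convergence to a chain.

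\emph{The form of the limit.} Write $G^\eta=\nabla\cL(W^\eta)$. From $G^\eta W^\eta=0$ we get $(W^\eta-\hW)W^\eta=O(\eps)$. By compactness, $W^\eta$ is within $\delta$ of a symmetric solution $X$ of $(X-\hW)X=0$. Every eigenpair of $X$ with nonzero eigenvalue is an eigenpair of $\hW$, and $X$ has $p$ positive eigenvalues by Lemma~\ref{lem:norankloss}. So $X=\hW_J$ for some $J$. It follows that $\rank W^\eta\ge p+|J|$ and $n_+(G^\eta)\ge q-|J|$. Since $G^\eta W^\eta=0$, the matrix $G^\eta$ is positive semidefinite of rank $q-|J|$.

At $\theta^\eta$ we have $U^\top G^\eta U=0$, and hence $G^\eta U=0$. Writing $W^\eta_j$ for the factors of $\theta^\eta$, we obtain
\begin{equation}\label{eq:count}
q-|J|\le\dim\ker U\le\sum_{j=m+1}^{N-1}\dim\ker W^\eta_{j+1}.
\end{equation}

\emph{The kernels.} Let $L_j$ be the kernel of $W_{j+1}$ at the last point of the chain. By \eqref{eq:kernel}, the kernel is constant on each connecting line, so it is contained in the kernels at both endpoints. By Lemma~\ref{lem:norankloss} it equals the kernel at the forward endpoint. Thus $L_j\subset\ker W_{j+1}=\ker W_j^\top$ at every point from $\theta^\star$ onward. In particular $L_j\subset K_j$.

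For $x\in L_j$, it follows that $W_{j+1}(k)x$ and $W_j(k)^\top x$ are $o(1)$ as $\eta\to0$, uniformly in $k\ge k_\eta$. By \eqref{eq:grad}, so are $(\nabla_{j+1}F)x$ and $(\nabla_jF)^\top x$. Hence $|x^\top Q_jx|\le o(1)\|\nabla F\|$. The lengths $\sum_k\eta\|\nabla F(\theta(k))\|$ are bounded, so \eqref{eq:drift} and \eqref{eq:keta} give
\[
x^\top D_j(\theta^\eta)x/\eta\to x^\top\Delta_jx\qquad(x\in L_j).
\]
Along a subsequence, $\ker W^\eta_{j+1}$ has constant dimension and converges to a subspace of $L_j$. On $\ker W^\eta_{j+1}$ the form $D_j(\theta^\eta)$ is negative semidefinite, by its definition. Since $D_j(\theta^\eta)/\eta$ is bounded by \eqref{eq:driftbound}, $\Delta_j$ is negative semidefinite on the limiting subspace. Therefore $\dim\ker W^\eta_{j+1}\le\nu_j$, and \eqref{eq:count} proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:frob}}

For $N=3$, Lemma~\ref{lem:count} reads $\rec(\cB)\ge n_+(\Gamma_2(\cB))$. By Lemma~\ref{lem:first}(a), the linear map $\Gamma_2$ takes the value $I-\mathbf 1\mathbf 1^\top$, which is invertible and has $q-1$ positive eigenvalues. So $n_+(\Gamma_2(\cB))\ge q-1$ on a nonempty open cone, and the polynomial $\det\Gamma_2(\cB)$ is nonzero for almost every $\cB$. For such $\cB$ we have $n_+(\Gamma_2(\cB))+n_+(\Gamma_2(-\cB))=q$. Both terms are positive because the trace is zero. This proves (a).

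For (b), the directions with $n_+(\Gamma_j(\cB))\ge q-1$ for all $m<j<N$ form an open cone, which is nonempty by Lemma~\ref{lem:first}(b). On this cone Lemma~\ref{lem:count} gives $\rec(\cB)\ge q-m$. \qed

\section{Discussion}\label{sec:disc}

The spectral cut-off has two different causes. At even depth it follows from the mirror symmetry of the factors, which gradient descent preserves exactly. At odd depth it also needs balancedness, which gradient descent preserves for the Frobenius norm but not in general. The discretization error then acts like the perturbed initialization of \cite{CGMR}, with a perturbation of order $\eta$ whose sign is set by the earlier trajectory. This can change the inertia of the limit for every small step size.

Several questions remain. For $N\ge5$ and $q\ge2$, Theorem~\ref{thm:odd} does not decide the case in which all $b_j$ are positive, because different outer factors may vanish in different directions. Theorem~\ref{thm:frob} bounds the number of recovered eigenvalues from below but does not identify them. Finally, our thresholds on $\eta$ are not explicit and may depend on $\alpha$. It would be interesting to know what happens when $\eta$ is fixed and $\alpha\to0$.

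\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.

\bibitem{ACGH} S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. In \emph{ICLR}, 2019.

\bibitem{ACH} S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In \emph{ICML}, 2018.

\bibitem{ACHL} S. Arora, N. Cohen, W. Hu, and Y. Luo. Implicit regularization in deep matrix factorization. In \emph{NeurIPS}, 2019.

\bibitem{BRTW} B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505.

\bibitem{BHL} P. Bartlett, D. Helmbold, and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. In \emph{ICML}, 2018.

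\bibitem{BW} P. Beneventano and B. Woodworth. Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137.

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{CGMR} H.-H. Chou, C. Gieshoff, J. Maly, and H. Rauhut. Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank. arXiv:2011.13772.

\bibitem{CMV} H.-H. Chou, J. Maly, and C. Mayrink Verdun. Non-negative least squares via overparametrization. arXiv:2207.08437.

\bibitem{DK} D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.}, 127, 2021.

\bibitem{DHL} S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{NeurIPS}, 2018.

\bibitem{EC} O. Elkabetz and N. Cohen. Continuous vs.\ discrete optimization of deep neural networks. In \emph{NeurIPS}, 2021.

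\bibitem{Ghosh} A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.

\bibitem{Gun} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro. Implicit regularization in matrix factorization. In \emph{NeurIPS}, 2017.

\bibitem{Kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In \emph{ICLR}, 2021.

\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.

\bibitem{NRT} G. M. Nguegnang, H. Rauhut, and U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040.

\bibitem{WC} J. Wang and H.-H. Chou. Stability of low-rank implicit regularization in perturbed deep matrix factorization. arXiv:2605.28613.

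\end{thebibliography}

\end{document}
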